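\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\title{A short proof of the equivalence of Chromy sampling and ordered pivotal sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent \citet{cha:19} proved that Chromy's sequential procedure and ordered pivotal sampling are two implementations of one sampling design. We give a short and self-contained proof of this theorem. The probability that Chromy's procedure draws a given sample is an affine function of the inclusion probabilities along each segment on which the ordered pivotal method moves. Its expectation is therefore unchanged by a pivotal step, and the theorem follows by comparing the first step with the last. The only sampling design that has to be computed is on a population of two units.
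\end{abstract}

\section{Introduction} \label{sec1}

\citet{chr:79} introduced a method for sampling with unequal probabilities in which each unit is accepted or rejected as soon as it is read. Ordered pivotal sampling \citep{ful:70,dev:til:98} works through duels between units, and the decision on a unit may remain open until the end of the list. The main result of \citet[Theorem~1]{cha:19} is that the two methods nevertheless give the same probability to every sample. He deduces, for Chromy sampling, a central limit theorem for the Horvitz-Thompson estimator and an expression for the second-order inclusion probabilities.

Chauvet's proof reduces both methods to two-stage sampling in a population of clusters, computes the transitions between the successive clusters drawn by Chromy's method, and matches them with those obtained for pivotal sampling in \citet{cha:12}. Two other routes have appeared since. \citet{pan:jau:til:21} show that their immediate decision rule, which has the same selection probabilities as Chromy's, implements Deville's systematic sampling. The passage to pivotal sampling then relies on the main theorem of \citet{cha:12}. In the setting of online rounding, \citet[Theorem~4.5]{nao:sri:waj:25} obtain the equivalence by coupling the sequential rule with the pivotal algorithm of \citet{sri:01}.

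In this note, we show that a single pivotal duel, performed before Chromy sampling, does not change the distribution of the sample. The same then holds for any number of duels, and once all of them have been performed Chromy's procedure has nothing left to decide. The tools are not new. That a duel preserves the mean of the vector of probabilities is the principle of the splitting and cube methods \citep{dev:til:98,dev:til:04}. Following a function of this vector along pairwise transfers is a standard device in the analysis of rounding algorithms \citep{sri:01,age:svi:04}. Our contribution is to take Chromy's design itself as the function, and to observe that it is affine along an ordered duel.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} describes Chromy sampling and states the affinity property, and Section~\ref{sec4} describes ordered pivotal sampling. The theorem is stated and discussed in Section~\ref{sec5}, and Section~\ref{sec6} concludes. An example and the two proofs are in the Appendix.

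\section{Notation and assumptions} \label{sec2}

The population is $U=\{1,\ldots,N\}$, taken in this order. A parameter is a vector $\pi=(\pi_1,\ldots,\pi_N) \in [0,1]^N$ whose components add up to an integer. Unit $j$ is \emph{settled} if $\pi_j \in \{0,1\}$, and \emph{unsettled} otherwise. \citet{cha:19} takes all the units to be unsettled. We allow settled units, since the duels create them.

A sample is identified with its vector of indicators $s \in \{0,1\}^N$, and a random sample is written $I=(I_1,\ldots,I_N)$. We put $V_0=0$ and $V_j=\pi_1+\cdots+\pi_j$, and we write $V_j^I=\lfloor V_j \rfloor$ and $V_j^F=V_j-V_j^I$.

\section{Chromy sampling} \label{sec3}

Chromy's procedure compares the number of units selected so far with the cumulated probabilities, and draws the next unit accordingly. It is given in Algorithm~\ref{alg:chr}.

\begin{algorithm}[ht]
\caption{Chromy sampling with parameter $\pi$} \label{alg:chr}
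For $j=1,\ldots,N$:
\begin{enumerate}
\item Put $f=V_{j-1}^F$. Say that the sample is \emph{ahead} if $I_1+\cdots+I_{j-1}>V_{j-1}$.
\item Take $I_j=1$ with the probability below, where $0/0=1$, and $I_j=0$ otherwise.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
 & \text{not ahead} & \text{ahead} \\ \hline
f+\pi_j<1 & \pi_j/(1-f) & 0 \\
f+\pi_j \geq 1 & 1 & (f+\pi_j-1)/f
\end{array}
\]
\end{enumerate}
\end{algorithm}

When all the units are unsettled, this is Algorithm~1 of \citet{cha:19}. The first row is the case $V_j^F>V_{j-1}^F$, in which $\pi_j=V_j^F-V_{j-1}^F$. The second row is the opposite case, in which $f+\pi_j-1=V_j^F$. His two possible counts of previously selected units, $V_{j-1}^I$ and $V_{j-1}^I+1$, fall in the first and the second column, respectively.

We write $p_\pi(s)$ for the probability that Algorithm~\ref{alg:chr} returns the sample $s$. A settled unit receives $I_j=\pi_j$ in both columns. In particular,
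\begin{equation} \label{eq:vertex}
p_\pi(s)=1\{\pi=s\} \qquad \text{if } \pi \in \{0,1\}^N.
\end{equation}
We need only one further property of the design. It is proved in Appendix~\ref{appB}.

\begin{prop} \label{prop1}
Let $k<l$, and suppose that every unit $j<l$ other than $k$ is settled. Let $(\pi_k,\pi_l)$ vary in $[0,1]^2$, with the sum $\pi_k+\pi_l$ and all the other components of $\pi$ held fixed. On this segment, $p_\pi(s)$ is an affine function of $\pi$ for every sample $s$.
\end{prop}

\section{Ordered pivotal sampling} \label{sec4}

Ordered pivotal sampling is given in Algorithm~\ref{alg:piv}. In a duel, the first two unsettled units redistribute their total probability so that at least one of them becomes settled. The components keep an integer sum, so that a single unsettled unit never remains. After at most $N$ duels, all the units are settled. We add idle steps at the end to make the number of steps non-random.

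\begin{algorithm}[ht]
\caption{Ordered pivotal sampling with parameter $\pi$} \label{alg:piv}
Start from $\pi(0)=\pi$. For $t=1,\ldots,N$, obtain $\pi(t)$ from $\pi(t-1)$ as follows.
\begin{enumerate}
\item If all the units are settled, put $\pi(t)=\pi(t-1)$.
\item Otherwise, let $k<l$ be the first two unsettled units, let $a$ and $b$ be their current probabilities, and put $c=a+b$. Leave the other units unchanged.
\begin{enumerate}
\item If $c \leq 1$, replace $(a,b)$ by $(c,0)$ with probability $a/c$, and by $(0,c)$ otherwise.
\item If $c>1$, replace $(a,b)$ by $(1,c-1)$ with probability $(1-b)/(2-c)$, and by $(c-1,1)$ otherwise.
\end{enumerate}
\end{enumerate}
Return the sample $\pi(N) \in \{0,1\}^N$.
\end{algorithm}

\section{Equivalence of the two designs} \label{sec5}

We can now state the theorem of \citet{cha:19}. It is deduced from Proposition~\ref{prop1} in Appendix~\ref{appC}.

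\begin{theo} \label{theo1}
For any parameter $\pi$, Algorithms~\ref{alg:chr} and~\ref{alg:piv} have the same sampling design:
\[
\Pr\{\pi(N)=s\}=p_\pi(s) \qquad \text{for all } s \in \{0,1\}^N.
\]
\end{theo}

A natural way to prove this result is to check that the pivotal sample obeys Chromy's rule. This means conditioning on the final status of the first units, which may be decided by a much later duel, and it accounts for the case analysis in \citet{cha:12}. We check instead that Chromy's design obeys the pivotal recursion. A duel modifies no cumulated probability $V_j$ with $j \geq l$, so the whole of Chromy's procedure after unit $l$ contributes a common factor which never has to be evaluated.

As a result, the proof uses no microstrata, clusters or intermediate design. It builds no coupling, and it computes no conditional distribution of the pivotal sample. It does not keep track of the unit that survives the duels, and integer values of $V_j$ call for no phantom units. Nor does it assume that Chromy sampling has fixed size and inclusion probabilities $\pi$: both facts follow from the theorem.

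\section{Conclusion} \label{sec6}

We have reduced the equivalence between Chromy sampling and ordered pivotal sampling to a computation on two units. The properties that \citet{cha:19} derives from the equivalence depend only on its statement, and may therefore be based on the present proof. By conditioning on the order of the units, the theorem also covers the randomized version of Chromy's method, provided that pivotal sampling uses the same random order.

\appendix

\section{One duel on an example} \label{appA}

This illustration is not used in the proofs. We borrow from \citet{cha:19} the parameter $\pi=(0.4,0.8,0.5,0.6,0.7)$. The first duel leads to
\[
\pi'=(1,0.2,0.5,0.6,0.7) \qquad \text{or} \qquad \pi''=(0.2,1,0.5,0.6,0.7),
\]
with probabilities $1/4$ and $3/4$. Under Chromy sampling, the probability of a sample is the product of a factor $A$ for units $1$ and $2$, and a factor $B$ for units $3$ to $5$. The second factor is common to the three parameters.
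\[
\begin{array}{c|ccc|c|c}
\text{Sample} & A(\pi') & A(\pi'') & A(\pi) & B & p_\pi \\ \hline
\{1,2,4\} & 1/5 & 1/5 & 1/5 & 3/7   & 3/35 \\
\{1,2,5\} & 1/5 & 1/5 & 1/5 & 4/7   & 4/35 \\
\{1,3,4\} & 4/5 & 0   & 1/5 & 15/56 & 3/56 \\
\{1,3,5\} & 4/5 & 0   & 1/5 & 5/14  & 1/14 \\
\{1,4,5\} & 4/5 & 0   & 1/5 & 3/8   & 3/40 \\
\{2,3,4\} & 0   & 4/5 & 3/5 & 15/56 & 9/56 \\
\{2,3,5\} & 0   & 4/5 & 3/5 & 5/14  & 3/14 \\
\{2,4,5\} & 0   & 4/5 & 3/5 & 3/8   & 9/40
\end{array}
\]
On each line $A(\pi)=\frac14 A(\pi')+\frac34 A(\pi'')$, and hence $p_\pi=\frac14 p_{\pi'}+\frac34 p_{\pi''}$.

\section{Proof of Proposition \ref{prop1}} \label{appB}

Put $(a,b)=(\pi_k,\pi_l)$ and $c=a+b$. Let $r_j$ be the probability that the table in Algorithm~\ref{alg:chr} assigns to the decision $s_j$ after the decisions $s_1,\ldots,s_{j-1}$. Then
\[
p_\pi(s)=AB, \qquad A=r_1 \cdots r_l, \qquad B=r_{l+1} \cdots r_N.
\]
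The factor $B$ depends on $\pi$ only through $V_l,\ldots,V_N$, which are constant on the segment. It remains to show that $A$ is affine.

A settled unit receives $I_j=\pi_j$, and so adds the same integer to the number of selected units and to the cumulated probabilities. It therefore has no effect on $f$, or on being ahead, at any later step, and it may be deleted from the list. If $s_j \neq \pi_j$ for some $j<l$ other than $k$, then $A=0$ on the whole segment. Otherwise, $A$ is the probability of $(s_k,s_l)$ when Algorithm~\ref{alg:chr} is run on two units with probabilities $a$ and $b$. We claim that it is given by\footnote{This is the classical Fr\'echet lower bound for two Bernoulli variables. See \citet[Lemma~3]{he:26} for a recent use of this distribution in online rounding.}
\begin{equation} \label{eq:two}
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
(s_k,s_l) & (0,0) & (0,1) & (1,0) & (1,1) \\ \hline
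c<1       & 1-c   & b     & a     & 0 \\
c \geq 1  & 0     & 1-a   & 1-b   & c-1
\end{array}
\end{equation}
Indeed, the first unit is selected with probability $a$. If $a \in \{0,1\}$, it may be deleted and the second unit is selected with probability $b$, in agreement with (\ref{eq:two}). If $0<a<1$, the second unit is read with $f=a$, and the sample is ahead exactly when the first unit was selected. The outcomes $(0,1)$ and $(1,1)$ then have probabilities $(1-a) \cdot b/(1-a)$ and $0$ if $c<1$, and probabilities $1-a$ and $a \cdot (c-1)/a$ if $c \geq 1$. Subtracting these from $1-a$ and from $a$ gives the other two columns.

Since $c$ is fixed, a single row of (\ref{eq:two}) applies on the whole segment, and its entries are affine in $(a,b)$. \qed

\section{Proof of Theorem \ref{theo1}} \label{appC}

Fix $s$, and condition on $\pi(t-1)$. If step $t$ is a duel, then $\pi(t-1)$ and both possible values of $\pi(t)$ lie on one segment of the kind described in Proposition~\ref{prop1}. The mean of $\pi_k(t)$ is
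\[
c \cdot \frac{a}{c}=a \quad \text{if } c \leq 1, \qquad (c-1)+(2-c) \cdot \frac{1-b}{2-c}=a \quad \text{if } c>1.
\]
As the sum $c$ is preserved, the vector $\pi(t)$ has mean $\pi(t-1)$. An affine function commutes with expectation, so that
\[
E\{p_{\pi(t)}(s) \mid \pi(t-1)\}=p_{\pi(t-1)}(s).
\]
This also holds at an idle step. Taking expectations for $t=1,\ldots,N$ and applying (\ref{eq:vertex}) to $\pi(N)$, we obtain
\[
p_\pi(s)=E\{p_{\pi(N)}(s)\}=\Pr\{\pi(N)=s\},
\]
which proves the theorem. \qed

\end{document}
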